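# Exact Minimax Constants for Singular Value Estimation in Low-Rank Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the singular values of a $d_1\times d_2$ coefficient matrix of rank at most $r$ can be estimated in Gaussian multivariate regression. Suh, Lin and Huo bounded this error for the weighted nuclear norm estimator. We determine, including the leading constant, how far any estimator can improve on it. Suppose that $r\to\infty$ and $r=o(\min(d_1,d_2))$, that $r$ and the noise level $\sigma$ are known, and that the fixed design $X$ has full column rank and bounded condition number. Put $\tau=\sigma\{d_2\operatorname{tr}[(X^\top X)^{-2}]\}^{1/4}$. Then the minimax total squared error and total absolute error are
$$\Big(\frac{\pi^4}{48}+o(1)\Big)\frac{r\tau^2}{\log^2 r}\qquad\text{and}\qquad\Big(\frac{\pi^2}{8}+o(1)\Big)\frac{r\tau}{\log r}.$$
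The aspect ratio and the size of the singular values are unrestricted. Under orthogonal design we also find the exact worst-case risk of the best deterministic weights. Their error per singular value exceeds the optimum by a factor of at least $(4/\pi^2+o(1))\log r$.

**KEYWORDS** Singular values, Low-rank matrix, Sharp minimax constant, Weighted nuclear norm, Band-limited approximation

## 1 | INTRODUCTION

We study the estimation of the singular values $\sigma_1(\Theta^\star)\ge\sigma_2(\Theta^\star)\ge\cdots$ of an unknown matrix $\Theta^\star\in\mathbb R^{d_1\times d_2}$ in the model
$$Y=X\Theta^\star+E.\tag{1}$$
The design $X\in\mathbb R^{n\times d_1}$ is fixed, and the entries of $E$ are independent $\mathcal N(0,\sigma^2)$. We put $p=\min(d_1,d_2)$ and $q=\max(d_1,d_2)$.

Nuclear norm penalization biases the estimated singular values. To reduce this bias, Suh, Lin and Huo use the weighted nuclear norm (WNN) estimator
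$$\widehat\Theta\in\operatorname*{argmin}_\Theta\Big\{\frac1{2n}\|Y-X\Theta\|_F^2+\lambda_n\sum_{j=1}^p\omega_j\sigma_j(\Theta)\Big\},\qquad0\le\omega_1\le\dots\le\omega_p.\tag{2}$$
Their Proposition 5 treats $X^\top X=nI$ and $\lambda_n=\sqrt{(d_1+d_2)/n}$. It shows that, with high probability, every nonzero singular value satisfies
$$|\sigma_j(\widehat\Theta)-\sigma_j(\Theta^\star)|\le\max(4\sigma,2\omega_j)\sqrt{(d_1+d_2)/n}.\tag{3}$$

We ask how far (3) can be improved, by better weights or by any other method. The benchmark is
$$\mathcal R_s=\inf_{\widehat\sigma}\ \sup_{\operatorname{rank}(\Theta^\star)\le r}\mathbb E\sum_{j=1}^r|\widehat\sigma_j-\sigma_j(\Theta^\star)|^s,\qquad s\in\{1,2\},$$
where the estimator may use $X,Y,\sigma$ and $r$.

### 1.1 | Contributions

We determine $\mathcal R_1$ and $\mathcal R_2$ up to a factor $1+o(1)$ when $1\ll r\ll p$, for every design with bounded condition number. The design enters only through $\operatorname{tr}[(X^\top X)^{-2}]$.

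For the lower bound, we place the singular values on a randomly shifted lattice in the coordinate $\operatorname{artanh}(\sigma_j/\tau)$, up to a small adjustment of $\tau$. The data carry asymptotically no information about the shift when the mesh is slightly below $\pi^2/(2\log r)$.

For the upper bound, we show that band-limited spectral sums can be estimated up to the matching frequency. The main tool is a dimension-free variance bound for unbiased estimators of spectral sums, valid for signals of any size. We then recover the singular values from these sums without losing a constant. For squared error, this step combines an extremal majorant with isotonic regression.

We also compute the risk of (2) with the best deterministic weights under orthogonal design. Such weights can improve only the constant in (3).

### 1.2 | Additional Related Literature

The closest work is Thépaut and Verzelen (2021), on Schatten norms and singular values of a matrix observed in white Gaussian noise. They identified the scale $(d_1d_2)^{1/4}$, obtained a logarithmic gain by polynomial approximation, and proved minimax lower bounds. Their results are rate statements and do not identify a leading constant. Kong and Valiant (2017) used moments to estimate covariance spectra, and Rigollet and Weed (2019) studied the related recovery of a sorted vector.

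Pairing unbiased Hermite estimators with moment-matching priors goes back to Lepski et al. (1999) and Cai and Low (2011). The latter found the sharp constant for the $\ell_1$ norm of a bounded Gaussian mean. In white noise, $\tau$ is the threshold at which a spike leaves the noise spectrum (Benaych-Georges and Nadakuditi, 2012). Our rank-one second moment calculation is the standard one for spiked models (Perry et al., 2018).

Several other tools are classical. The two extremal entire functions are those of Vaaler (1985) and Littmann (2006), and the polynomial Hilbert space is that of Bargmann (1961). Monotonizing an estimate by rearrangement or isotonic regression is discussed by Chernozhukov et al. (2009).

### 1.3 | Organization

Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs an estimator that attains it. Section 5 lists open questions. Three auxiliary results are proved in the Appendix.

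## 2 | MAIN RESULTS

We first give the minimax risk and then compare it with the risk of the WNN estimator.

### 2.1 | Exact Minimax Risk

All limits are taken along a sequence of problems satisfying the following condition.

**Assumption A.** We have $r\to\infty$ and $r/p\to0$. The matrix $X^\top X$ is invertible, with condition number at most a fixed constant $\kappa$.

**Theorem 1** *Under Assumption A, put $\tau=\sigma\{d_2\operatorname{tr}[(X^\top X)^{-2}]\}^{1/4}$. For $s\in\{1,2\}$,*
$$\mathcal R_s=(1+o(1))\,\frac r{s+1}\Big(\frac{\pi^2\tau}{4\log r}\Big)^s.\tag{4}$$

We make three remarks.

1. The right side of (4) is the loss incurred if each singular value has an error uniform on $[-\pi^2\tau/(4\log r),\ \pi^2\tau/(4\log r)]$.
2. Under orthogonal design, $\tau=\sigma(d_1d_2)^{1/4}/\sqrt n$. Suppose instead that the rows of $X$ are independent $\mathcal N(0,\Sigma)$, that $n\ge2d_1$, and that $\Sigma$ has bounded condition number. Then the design condition holds with probability tending to one, and (4) applies conditionally on $X$.
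3. The lower bound uses only matrices with $\sigma_1(\Theta^\star)\le\tau$. Knowing this restriction therefore does not improve the constant.

### 2.2 | The Best Weights under Orthogonal Design

We use the following bound of Davidson and Szarek (2001). For a $p\times q$ standard Gaussian matrix $Z$,
$$\mathbb P\Big\{\max_{j\le p}|\sigma_j(Z)-\sqrt q|>\sqrt p+t\Big\}\le2e^{-t^2/2}.\tag{5}$$
Unmarked norms of matrices and operators are operator norms.

**Proposition 2** *Suppose Assumption A holds and $X^\top X=nI$. For $s\in\{1,2\}$, with the infimum taken over deterministic tuning parameters in (2),*
$$\inf_{\lambda_n,\omega}\ \sup_{\operatorname{rank}(\Theta^\star)\le r}\mathbb E\sum_{j=1}^r|\sigma_j(\widehat\Theta)-\sigma_j(\Theta^\star)|^s=(1+o(1))\,r\Big(\frac{\sigma(\sqrt{d_1}+\sqrt{d_2})}{2\sqrt n}\Big)^s.$$

**Proof** Rescale so that $\sigma^2=n$. Put $m=\sqrt{d_1}+\sqrt{d_2}$ and $t_j=\lambda_n\omega_j$. By the closed form in Proposition 5 of Suh, Lin and Huo,
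$$\sigma_j(\widehat\Theta)=(\sigma_j(\Theta^\star+Z)-t_j)_+,$$
where $Z$ is standard Gaussian. Let $Z_0$ be the leading $r\times r$ block of $Z$ in the singular bases of $\Theta^\star$. Weyl's inequality and compression to this block give
$$-\|Z_0\|\le\sigma_j(\Theta^\star+Z)-\sigma_j(\Theta^\star)\le\|Z\|,\qquad j\le r.$$
With $t_j=m/2$, each error is at most $m/2+\|Z_0\|+(\|Z\|-m)_+$. The last two terms are $O(\sqrt r)=o(m)$ in $L^2$. This proves the upper bound.

At $\Theta^\star=0$, the $j$th error is at least $(\sigma_r(Z)-t_j)_+$. Moreover $\sigma_r(Z)/m\to1$ in probability. This follows from (5) along subsequences with $p/q\to0$, and from (5) and the Marchenko–Pastur law when $p/q$ has a positive limit.

If instead $\Theta^\star$ has $r$ equal singular values tending to infinity, the signed error tends to the $j$th eigenvalue of $(Z_0+Z_0^\top)/2$ minus $t_j$. Its modulus is at least $(t_j-\|Z_0\|)_+$. Average the two risks and apply Fatou's lemma. For each fixed $\epsilon\in(0,1/2)$, the worst-case risk is at least
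$$(1-o(1))\sum_{j\le r}\tfrac12\big[((1-\epsilon)m-t_j)_+^s+(t_j-\epsilon m)_+^s\big]\ge(1-o(1))\,r\Big(\frac{(1-2\epsilon)m}2\Big)^s.\qquad\square$$

Since $\sqrt{d_1}+\sqrt{d_2}\ge2(d_1d_2)^{1/4}$, this risk is at least $\{(4/\pi^2+o(1))\log r\}^s\,\mathcal R_s$.

### 2.3 | Normalization

The least squares estimator is sufficient and has the form
$$\widehat\Theta^{\rm LS}=\Theta^\star+\Gamma^{1/2}Z,\qquad\Gamma=\sigma^2(X^\top X)^{-1},$$
with $Z$ a $d_1\times d_2$ standard Gaussian matrix. By rescaling, we assume from now on that
$$\operatorname{tr}\Gamma^2=d_1,\qquad\kappa^{-1}I\preceq\Gamma\preceq\kappa I,\qquad\tau=(d_1d_2)^{1/4}.$$
We fix $\delta\in(0,1/10)$ and let $\delta\to0$ at the end of each proof. Constants $C$ may depend on $\delta$ and $\kappa$, and $r$ is taken sufficiently large.

## 3 | THE LOWER BOUND

We first construct random singular vectors suited to the design. We then put the singular values on a shifted lattice.

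### 3.1 | A Family of Priors

Round each eigenvalue of $\Gamma$ down to the grid $\{\kappa^{-1}(1+\delta)^k:k\ge0\}$, and call the resulting matrix $\Gamma_0$. Since $\Gamma_0\preceq\Gamma$ and independent noise can always be added, it suffices to prove the lower bound with noise covariance $\Gamma_0$.

Let $\gamma_b$ be the distinct eigenvalues of $\Gamma_0$, with multiplicities $n_b$. There are at most $C$ of them. Put
$$n_b'=(n_b-r+1)_+,\qquad V=\sum_b\gamma_b^2n_b',\qquad\alpha_b=\frac{\gamma_b^2n_b'}V,\qquad\tau_0^4=V(d_2-r+1).$$
Then $(1+\delta)^{-2}d_1-Cr\le V\le d_1$, so $(1-\delta)\tau\le\tau_0\le\tau$.

In each eigenspace with $n_b'>0$, draw a uniform orthonormal frame $u_1^b,\dots,u_r^b$. Draw a uniform orthonormal frame $v_1,\dots,v_r$ in $\mathbb R^{d_2}$. All frames are independent. The vectors $u_j=\sum_b\sqrt{\alpha_b}\,u_j^b$ are orthonormal.

Given a law $\mu$ on $\mathbb R$, draw $w_1,\dots,w_r$ independently from $\mu$ and set
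$$\Theta^\star=\tau_0\sum_{j=1}^r\tanh(w_j)\,u_jv_j^\top.$$
Let $P_\mu$ be the law of $\Theta^\star+\Gamma_0^{1/2}Z$.

Define $\Psi(w)=(\tanh^{2k}w)_{k\ge0}$. For $|\operatorname{Im}w|<\pi/4$,
$$\|\Psi(w)\|_{\ell^2}^2\le\frac1{1-|\tanh w|^2}=\frac{|\cosh w|^2}{\cos(2\operatorname{Im}w)}.\tag{6}$$

**Lemma 3** *If $\cosh$ is integrable under $\mu$ and $\mu'$, then*
$$\operatorname{TV}(P_\mu,P_{\mu'})\le r\,\Big\|\int\Psi\,d(\mu-\mu')\Big\|_{\ell^2}.$$

**Proof** Change the laws of $w_1,\dots,w_r$ one at a time. At step $i$, condition on $w_j$, $v_j$ and all $u_j^b$ for $j\ne i$, and subtract those $r-1$ components from the observation. The vectors $u_i^b$ and $v_i$ are then independent and uniform on the unit spheres of spaces of dimensions $n_b'$ and $d_2-r+1$.

Let $L_a$ be the conditional likelihood ratio of $\tau_0a\,u_iv_i^\top+\Gamma_0^{1/2}Z$ against pure noise. With independent conditional copies $(u,v)$ and $(u',v')$ of $(u_i,v_i)$,
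$$\mathbb E_0L_aL_{a'}=\mathbb E\exp\{aa'\tau_0^2(u^\top\Gamma_0^{-1}u')(v^\top v')\}=\sum_{k\ge0}c_k(aa')^{2k}.$$

The inner product of independent uniform unit vectors in $\mathbb R^m$ is symmetric, with even moments at most those of $\mathcal N(0,1/m)$. Hence the even moments of $u^\top\Gamma_0^{-1}u'$ are at most those of a centered normal variable of variance $\sum_b\alpha_b^2/(\gamma_b^2n_b')=1/V$. It follows that
$$0\le c_k\le\frac{\{(2k-1)!!\}^2}{(2k)!}\le1.$$
The $L^2$ norm of $\int L_{\tanh w}\,d(\mu-\mu')(w)$ is therefore at most $\|\int\Psi\,d(\mu-\mu')\|_{\ell^2}$. This bounds the total variation distance at each of the $r$ steps. $\square$

### 3.2 | Proof of the Lower Bound in Theorem 1

Put $b=\pi/4-\delta$, $T=(1+\delta)b^{-1}\log r$ and $h=2\pi/T$. Let $[x]_\theta$ be the point of $\theta+h\mathbb Z$ nearest to $x$. Draw $\theta$ uniformly from $[0,h)$ and, independently, draw
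$$g_1,\dots,g_r\overset{\text{iid}}\sim\mathcal N(T^{-1/4},T^{-2/3}).$$
Set $w_j=[g_j]_\theta$, and let $\mu_\theta$ be the law of $w_j$ given $\theta$.

**Step 1: the shift cannot be detected.** Let $\rho$ be the density of $g_1$ convolved with the uniform law on $[-h/2,h/2]$. Then $\mu_\theta$ gives mass $h\rho(w)$ to each $w\in\theta+h\mathbb Z$. The function $\rho$ is entire, with $|\rho(x+iy)|\le\rho(x)\exp(y^2T^{2/3}/2)$.

Poisson summation in each coordinate gives
$$\int\Psi\,d\mu_\theta=\sum_{k\in\mathbb Z}e^{ikT\theta}\int_{\mathbb R}\rho(w)\Psi(w)e^{-ikTw}\,dw.$$
The term $k=0$ does not depend on $\theta$. For $k\ne0$, move the contour to $\operatorname{Im}w=-b\operatorname{sgn}k$. By (6), the $k$th term has norm at most $C\exp(T^{2/3}-|k|bT)$. Lemma 3 now gives
$$\sup_\theta\operatorname{TV}(P_{\mu_\theta},P_{\mu_0})\le Cr\exp(T^{2/3}-bT)=r^{-\delta+o(1)}\to0.\tag{7}$$

**Step 2: the shift determines most singular values.** Let $\delta r\le j\le(1-\delta)r$, and define $\xi_j$ by $\mathbb P(g_1>\xi_j)=j/r$. Then $\xi_j=(1+o(1))T^{-1/4}$. All statements below are uniform in $j$.

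We have $\mathbb P(w_1<0)\le\exp(-T^{1/6}/4)=o(T^{-2})$. So with probability $1-o(1)$, at most $m=\lceil r/T^2\rceil$ of the $w_i$ are negative. Write $g_{(1)}\ge\dots\ge g_{(r)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $g_{(j)}$ and $g_{(j-m)}$ are both within $CT^{-2}=o(h)$ of $\xi_j$ with probability $1-o(1)$.

On these events, the $j$th largest $|w_i|$ lies between $[g_{(j)}]_\theta$ and $[g_{(j-m)}]_\theta$. Since $\theta$ is uniform, both equal $[\xi_j]_\theta$ with probability $1-o(1)$. Thus
$$\mathbb P\{\sigma_j(\Theta^\star)=\tau_0\tanh[\xi_j]_\theta\}\to1.\tag{8}$$

**Step 3: the Bayes risk.** Let $\ell(x)=\min(|x|,h)^s$. By (7) and (8), every estimator satisfies
$$\mathbb E\,\ell\Big(\frac{\widehat\sigma_j-\sigma_j(\Theta^\star)}{\tau_0}\Big)\ge\inf_{a\in\mathbb R}\mathbb E_\theta\,\ell(a-\tanh[\xi_j]_\theta)-o(h^s).$$
The variable $[\xi_j]_\theta$ is uniform on an interval of length $h$ centered at $\xi_j=o(1)$. Hence $\tanh[\xi_j]_\theta$ has density at most $(1+o(1))/h$, and the infimum is at least $(1-o(1))(h/2)^s/(s+1)$. Summing over $j$ gives
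$$\mathcal R_s\ge(1-2\delta-o(1))\,\frac r{s+1}\Big(\frac{\pi\tau_0}T\Big)^s.$$
Letting $\delta\to0$ proves the lower bound. $\square$

## 4 | AN ESTIMATOR ATTAINING THE BOUND

Write $a_j=\sigma_j(\Theta^\star)/\tau$. We state three ingredients, define the estimator, and then bound its risk.

### 4.1 | Three Ingredients

The results of this subsection are proved in the Appendix. For $0<\eta<1$, let
$$\mathcal D_\eta=\{z\in\mathbb C:|z|\le1+\eta\}\cup\{z\in\mathbb C:|\operatorname{Im}z|\le\eta\}.$$
The first lemma provides a substitute for $\operatorname{artanh}$ that is defined on the whole real line.

**Lemma 4** *There are $\eta\in(0,1)$, $c\ge1$ and an odd real trigonometric polynomial $\phi$ of some period, all depending only on $\delta$, such that $\psi(z)=cz+\phi(z)$ satisfies:*

1. *$\psi'\ge1$ on $\mathbb R$;*
2. *$|\operatorname{Im}\psi(z)|\le\pi/4+\delta$ for $|z|\le1+\eta$;*
3. *$|\operatorname{Im}\psi(z)|\le\delta$ for $|\operatorname{Im}z|\le\eta$.*

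The second lemma provides one smoothed step function for each loss.

**Lemma 5** *There are entire functions $H_1,H_2$, real on $\mathbb R$, with $|H_s'(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|)$ and the following properties.*

1. *The function $|H_1(x)-\mathbf 1\{x>0\}|$ is even and has integral $\pi/2$.*
2. *We have $H_2=B'$, where $B(x)-x_+$ is even, nonnegative, and has integral $\pi^2/6$.*

For the third ingredient, let $\nu(dx)=\min(1+x,r)\,dx$ on $(0,\infty)$. For a family of functions $(F_x)_{x>0}$, write $\|F(z)\|_\nu^2=\int|F_x(z)|^2\,\nu(dx)$.

**Proposition 6** *Suppose Assumption A holds, and fix $\eta\in(0,1)$. Let $(F_x)_{x>0}$ be a jointly continuous family of even entire functions of exponential type, real on $\mathbb R$. Suppose each $F_x'$ is bounded on horizontal strips and, for a fixed $C_0$,*
$$\|F'(z)\|_\nu\le\exp\{C_0(\log p)^2(1+|\operatorname{Im}z|)\},\qquad z\in\mathbb C.\tag{9}$$
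*Then there are unbiased estimators $\widehat N(x)$ of $\sum_{j\le r}F_x(a_j)$ such that, for large $r$ and all $\Theta^\star$ of rank at most $r$,*
$$\int\operatorname{Var}\widehat N(x)\,\nu(dx)\le C_{\eta,\kappa}\sup_{z\in\mathcal D_\eta}\|F'(z)\|_\nu^2+1.$$

The estimators are given explicitly in (13). The radius of the disc in $\mathcal D_\eta$ can be taken arbitrarily close to one, which is why the two bounds have the same constant.

### 4.2 | The Estimator

Fix $s\in\{1,2\}$. In this section, put
$$T=\frac{(1-\delta)\log r}{\pi/4+\delta},\qquad w_j=\psi(a_j),\qquad N(x)=\#\{j\le r:w_j>x\}.$$
We smooth the counting function $N$ by setting
$$f_x(w)=H_s(T(w-x))+H_s(-T(w+x)),\qquad\widetilde N(x)=\sum_{j\le r}f_x(w_j).$$
The composition $f_x\circ\psi$ grows too fast for Proposition 6. We therefore use its Taylor truncation
$$F_x(z)=\sum_{k=0}^{\lceil T^2\rceil}f_x^{(k)}(cz)\,\frac{\phi(z)^k}{k!}.\tag{10}$$
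This function is even and of exponential type, and its derivative is bounded on horizontal strips.

For a function $g$ on an interval $[0,\bar x]$, let $Q_g(y)$ be the length of $\{x:g(x)>y\}$. Let $\mathcal M_1g$ be the decreasing rearrangement of $g$. Let $\mathcal M_2g$ be its $L^2$ projection onto the non-increasing functions.

We use two standard facts about these maps.

- Both are contractions in $L^1$ and in $L^2$. For $\mathcal M_2$, the $L^1$ statement holds because it preserves order and integrals (Crandall and Tartar, 1980).
- We have $\mathcal M_2(-U')=-\bar U'$, where $\bar U$ is the greatest convex minorant of $U$.

**Algorithm 1: Estimation of the singular values.**

**Step 1.** Add independent Gaussian noise with column covariance $\kappa I-\Gamma$ to $\widehat\Theta^{\rm LS}$, and call the result $Y'$. With a large constant $K=K(\kappa)$, set
$$\tilde a_j=\frac{(\sigma_j(Y')^2-\kappa q)_+^{1/2}}\tau,\qquad I_j=\psi\big([(\tilde a_j-K)_+,\ \tilde a_j+K]\big),\qquad\bar x=\psi(\tilde a_1+K).$$

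**Step 2.** Form the estimators $\widehat N(x)$ of Proposition 6 for the family (10).

**Step 3.** Put $\widehat w_j=v_j(\mathcal M_s\widehat N)$, where $v_j(g)=\int_{j-1}^j\operatorname{proj}_{I_j}(Q_g(y))\,dy$.

**Output.** $\widehat\sigma_j=\tau\,\psi^{-1}(\widehat w_j)$ for $j\le r$.

Since the loss is convex, the added noise can be averaged out without increasing the risk. The next lemma bounds the error caused by smoothing alone.

**Lemma 7** *If $\bar x\ge w_1$ and $g=\mathcal M_s\widetilde N$ on $[0,\bar x]$, then*
$$\int_0^r|Q_g(y)-w_{\lceil y\rceil}|^s\,dy\le\frac r{s+1}\Big(\frac\pi T\Big)^s.$$

**Proof** Note that $Q_N(y)=w_{\lceil y\rceil}$ for almost every $y\in(0,r)$. For $s=1$, Lemma 5 gives
$$\int_{\mathbb R}|Q_g-Q_N|=\int_0^{\bar x}|g-N|\le\int_0^\infty|\widetilde N-N|\le\frac{r\pi}{2T}.$$

For $s=2$, define for $x\ge0$
$$U(x)=\sum_j(w_j-x)_+,\qquad\widetilde U(x)=\frac1T\sum_j\{B(T(w_j-x))+B(-T(w_j+x))\}.$$
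Then $N=-U'$ and $\widetilde N=-\widetilde U'$. By Lemma 5, $\widetilde U\ge U$ and $\int_0^\infty(\widetilde U-U)=r\pi^2/(6T^2)$.

Let $\bar U$ be the greatest convex minorant of $\widetilde U$ on $[0,\bar x]$, so that $g=-\bar U'$. Since $U$ is convex, $D=\bar U-U$ satisfies $0\le D\le\widetilde U-U$. Fubini's theorem and integration by parts give
$$\int_{\mathbb R}(Q_g^2-Q_N^2)\,dy=\int_0^{\bar x}2x(g-N)\,dx=2\int_0^{\bar x}D-2\bar xD(\bar x).$$

Now put
$$k(y)=\min_{0\le x\le\bar x}\{\bar U(x)+xy\}-\min_{0\le x\le\bar x}\{U(x)+xy\}\ge0.$$
The two minima are attained at $Q_g(y)$ and $Q_N(y)$, so $k'=Q_g-Q_N$ almost everywhere. For sufficiently negative $y$, both minimizers equal $\bar x$ and $k=D(\bar x)$. For sufficiently large $y$, both vanish. Since $Q_N$ is non-increasing,
$$\int_{\mathbb R}Q_N(Q_g-Q_N)\,dy=-\bar xD(\bar x)-\int k\,dQ_N\ge-\bar xD(\bar x).$$
Subtracting twice this integral from the previous one yields
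$$\int_{\mathbb R}(Q_g-Q_N)^2\le2\int_0^{\bar x}D\le\frac{r\pi^2}{3T^2}.\qquad\square$$

### 4.3 | Proof of the Upper Bound in Theorem 1

**Step 1: the preliminary intervals.** After rotation and possibly transposition, $Y'=[D,0]+\sqrt\kappa\,Z'$. Here $D$ is $p\times p$ diagonal, and $Z'=[Z_1,Z_2]$ is $p\times q$ standard Gaussian. We have
$$Y'Y'^\top-\kappa qI=(D+\sqrt\kappa Z_1)(D+\sqrt\kappa Z_1)^\top+\kappa(Z'Z'^\top-qI-Z_1Z_1^\top).$$
Weyl's inequalities give
$$\max_j|\tilde a_j-a_j|\le\Delta:=\sqrt\kappa\,\big(2\|Z_1\|+\|Z'Z'^\top-qI\|^{1/2}\big)/\tau.$$
By (5), $\mathbb E\Delta^4\le C$, and $\mathbb P(\Delta>K)\le4e^{-p/2}$ for a suitable $K$. We always have $|\widehat\sigma_j/\tau-a_j|\le K+\Delta$. Thus the event $\{\Delta>K\}$ contributes at most $Cr\tau^se^{-p/4}$ to the risk. On its complement, $w_j\in I_j$ for every $j$.

**Step 2: the stochastic error.** Lemma 5 gives
$$|f_x'(w)|\le CTe^{T|\operatorname{Im}w|}\Big(\frac1{1+|w-x|}+\frac1{1+|w+x|}\Big).$$
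Hence $\|f'(w)\|_\nu^2\le CT^2r\,e^{2T|\operatorname{Im}w|}$ for all $w$. When $w$ lies in a fixed bounded set, the factor $r$ improves to $\log r$. Use the first bound on the strip in $\mathcal D_\eta$ and the second on the disc. By Lemma 4,
$$\sup_{z\in\mathcal D_\eta}\|(f\circ\psi)'(z)\|_\nu^2\le CT^2\big(r^{1+3\delta}+r^{2-2\delta}\log r\big).\tag{11}$$

Next we control the truncation. Cauchy's formula gives, for $k\ge1$ and $R\ge1$,
$$\|f^{(k)}(w)\|_\nu/k!\le rR^{1-k}e^{T(|\operatorname{Im}w|+R)}.$$
Together with $|\phi(z)|+|\phi'(z)|\le e^{C(1+|\operatorname{Im}z|)}$, this verifies (9).

Choose a constant $R$ with $|\phi|\le R/2$ on $|\operatorname{Im}z|\le3$. On that strip,
$$\|F(z)-f(\psi(z))\|_\nu\le re^{CT}2^{-T^2}\le r^{-2}.$$
By Cauchy's formula, the derivative of this difference obeys the same bound on $\mathcal D_\eta$.

Put $e=\widehat N-\widetilde N$. The last display gives $\|\mathbb Ee\|_\nu\le1/r$. Proposition 6 and (11) then give
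$$\mathbb E\|e\|_\nu^2\le r^{2-\delta}.\tag{12}$$

**Step 3: conclusion.** Work on $\{\Delta\le K\}$ and put $\bar w_j=v_j(\mathcal M_s\widetilde N)$. Projection onto $I_j$ does not increase the distance to $w_j$. By Jensen's inequality and Lemma 7,
$$\sum_j|\bar w_j-w_j|^s\le\frac r{s+1}\Big(\frac\pi T\Big)^s.$$

Let $S=\bigcup_jI_j$, a set of length at most $Cr$. For non-increasing $g$, the number $\operatorname{proj}_{I_j}(Q_g(y))$ equals $\min I_j$ plus the length of $\{x\in I_j:g(x)>y\}$. Therefore $\sum_j|v_j(g_1)-v_j(g_2)|\le\int_S|g_1-g_2|$ for non-increasing $g_1,g_2$.

Split $e$ at $x=r$. Apply the $L^1$ contraction to the first piece and the $L^2$ contraction to the second. This gives
$$\sum_j|\widehat w_j-\bar w_j|\le\|e\|_{L^1(0,r)}+C\sqrt r\,\|e\|_{L^2(r,\infty)}\le C\sqrt{\log r}\,\|e\|_\nu.$$

The points $\widehat w_j,\bar w_j,w_j$ all lie in $I_j$, which has length at most $C$. Hence $|\widehat w_j-w_j|^s\le|\bar w_j-w_j|^s+C|\widehat w_j-\bar w_j|$. Finally, $\psi^{-1}$ is 1-Lipschitz. Combining these bounds with (12) and Step 1,
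$$\frac{\mathcal R_s}{\tau^s}\le\frac r{s+1}\Big(\frac\pi T\Big)^s+Cr^{1-\delta/2}\sqrt{\log r}+Cre^{-p/4}.$$
The last two terms are $o(r/\log^2r)$. Letting $\delta\to0$ completes the proof. $\square$

## 5 | CONCLUSION AND DISCUSSION

For growing, sublinear rank and a well-conditioned design, Theorem 1 gives the exact limit of singular value estimation under squared and absolute loss. Its lower bound applies to every method, including the data-driven weight updates of Suh, Lin and Huo. Proposition 2 concerns deterministic weights only. Three questions remain open.

1. Both halves of the proof use $r=o(p)$. We do not know the constants when $r$ is proportional to $p$.
2. The lower bound holds for every fixed $s>0$, but Lemma 7 uses separate arguments for $s=1$ and $s=2$. It is natural to ask whether (4) holds between these values.
3. Algorithm 1 uses $r$ and $\sigma$, and we have not analyzed its computational cost or its behavior at moderate rank. An adaptive, practical version would be useful.

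## REFERENCES

Bargmann, V. (1961) On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, **14**, 187–214.

Benaych-Georges, F. and Nadakuditi, R. R. (2012) The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, **111**, 120–135.

Cai, T. T. and Low, M. G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, **39**, 1012–1041.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009) Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, **96**, 559–575.

Crandall, M. G. and Tartar, L. (1980) Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, **78**, 385–390.

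Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Kong, W. and Valiant, G. (2017) Spectrum estimation from samples. *The Annals of Statistics*, **45**, 2218–2247.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Littmann, F. (2006) Entire majorants via Euler–Maclaurin summation. *Transactions of the American Mathematical Society*, **358**, 2821–2836.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018) Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics*, **46**, 2416–2451.

Rigollet, P. and Weed, J. (2019) Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, **8**, 691–717.

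Suh, N., Lin, L.-H. and Huo, X. High-dimensional multivariate linear regression with weighted nuclear norm regularization. Numbering refers to the manuscript version.

Thépaut, S. and Verzelen, N. (2021) Optimal estimation of Schatten norms of a rectangular matrix. *arXiv:2111.13551*.

Vaaler, J. D. (1985) Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, **12**, 183–216.

## 6 | APPENDIX

We prove Lemma 4, Lemma 5 and Proposition 6, in that order.

### 6.1 | Proof of Lemma 4

Choose $\rho<1$ with $\pi/(4\rho)\le\pi/4+\delta/2$, and choose $R\in(1,1/\rho)$. On $|z|\le R$, the function $\rho^{-1}\operatorname{artanh}(\rho z)$ has imaginary part at most $\pi/(4\rho)$ in modulus. Its derivative is $1+h_0^2$, where $h_0(z)=\rho z(1-\rho^2z^2)^{-1/2}$.

Approximate $h_0$ uniformly on this disc by an odd real Taylor polynomial $P$. For large $M$, the trigonometric polynomial $h(z)=P(M\sin(z/M))$ is uniformly close to $P$ there. Set
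$$\psi(z)=\int_0^z(1+h(t)^2)\,dt.$$
This function has the required form and satisfies property 1. If the approximations are close enough, property 2 holds on $|z|\le R$. Since $\psi$ is real on $\mathbb R$ and $\psi'$ is bounded on $|\operatorname{Im}z|\le1$, property 3 holds for small $\eta\le R-1$. $\square$

### 6.2 | Proof of Lemma 5

Define
$$H_1(z)=\frac12+\frac12\int_0^1\sin(tz)\cot(\pi t/2)\,dt.$$
The function $t\cot(\pi t/2)$ is smooth on $[0,1]$, so integration by parts gives the bound on $H_1'$.

For $x>0$, deform the integral of $e^{itx}\cot(\pi t/2)$ onto the vertical rays above $0$ and $1$, indenting at the pole $t=0$. Taking imaginary parts gives
$$1-H_1(x)=H_1(-x)=\frac{\sin x}2\int_0^\infty e^{-xy}\tanh(\pi y/2)\,dy.$$
Since $\int_0^\infty|\sin x|e^{-xy}dx=\coth(\pi y/2)/(1+y^2)$, the required integral is $\int_0^\infty(1+y^2)^{-1}dy=\pi/2$.

Next define the entire function
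$$B(z)=\frac2\pi\cos^2(z/2)\Big\{1-y\sum_{k\ge0}(y+k+\tfrac12)^{-2}\Big\},\qquad y=-\frac z{2\pi}.$$
The partial fraction expansion of $\sec^2$ gives $B(z)-B(-z)=z$. Hence $D(x):=B(x)-x_+=B(-|x|)$ is even and vanishes at the odd multiples of $\pi$. For $y>0$, the sum is at most $1/y$ by convexity, so $D\ge0$.

For $\operatorname{Re}z\le1$ and large $|z|$, the sum equals $1/y+O(|y|^{-3})$, by the expansion of the trigamma function. Thus $B(z)=O(e^{|\operatorname{Im}z|}|z|^{-2})$ there. Cauchy's estimate and the evenness of $B''$ give the bound on $H_2'=B''$.

By the Paley–Wiener–Schwartz theorem, the Fourier transform of $B$ is supported in $[-1,1]$. That of $x_+$ equals $-t^{-2}$ away from zero. Hence $\widehat D(t)=t^{-2}$ for $|t|\ge1$. Poisson summation over $\pi+2\pi\mathbb Z$ gives
$$0=\int D+2\sum_{k\ge1}\frac{(-1)^k}{k^2},$$
so $\int D=\pi^2/6$. $\square$

### 6.3 | Proof of Proposition 6

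We suppress the index $x$ until it is needed.

**Step 1: the unbiased estimator.** For a complex $d_1\times d_2$ matrix $A$, put
$$\mathcal L(A)=\frac1\tau\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\Phi(A)=\tfrac12\operatorname{tr}\{F(\mathcal L(A))-F(0)I\}+rF(0).$$
The transpose involves no conjugation. Thus $\Phi$ is entire of exponential type, and $\Phi(\Theta^\star)=\sum_{j\le r}F(a_j)$. With $Z'$ an independent standard Gaussian matrix, define
$$\widehat N=\mathbb E_{Z'}\,\Phi(\widehat\Theta^{\rm LS}+i\Gamma^{1/2}Z').\tag{13}$$

Expand $\Phi(\Theta^\star+\Gamma^{1/2}\xi)=\sum_\alpha c_\alpha\xi^\alpha$ in the entries of $\xi$. The Hermite polynomials satisfy $\mathrm{He}_k(t)=\mathbb E(t+ig)^k$ for $g\sim\mathcal N(0,1)$. Hence $\widehat N=\sum_\alpha c_\alpha\mathrm{He}_\alpha(Z)$, where exponential type justifies termwise integration. So $\widehat N$ is unbiased, with variance $\sum_{\alpha\ne0}\alpha!\,c_\alpha^2$.

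Give the polynomials in $\xi$ the inner product in which monomials are orthogonal and $\|\xi^\alpha\|^2=\alpha!$. It is invariant under orthogonal changes of variables, and multiplication by $\xi_{ij}$ is adjoint to $\partial_{ij}$. If $\Phi_\ell$ is the degree-$\ell$ part of the expansion, then
$$\operatorname{Var}\widehat N=\sum_{\ell\ge1}\|\Phi_\ell\|^2,\qquad\sum_{i,j}\|\partial_{ij}\Phi_\ell\|^2=\ell\,\|\Phi_\ell\|^2.\tag{14}$$

**Step 2: multiplication operators.** Let $\mathcal F_m$ be the space of polynomials of degree at most $m$. Let $\Xi_{ij}$ be multiplication by $\xi_{ij}$, followed by deletion of the terms of degree above $m$. These operators commute. Write $\Xi=(\Xi_{ij})$, with transposition acting only on the matrix indices.

For every real matrix $K$ of compatible size, we claim that
$$\|K\Xi\|^2\le\|K\|_F^2+m\|K\|^2,\qquad\|K\Xi^\top\|^2\le\|K\|_F^2+m\|K\|^2.\tag{15}$$
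By orthogonal invariance, we may take $K$ diagonal, with entries $k_i$. For $g_1,\dots,g_{d_2}\in\mathcal F_m$,
$$\Big\|\sum_j\xi_{ij}g_j\Big\|^2=\sum_j\|g_j\|^2+\sum_{j,l}\langle\partial_{il}g_j,\partial_{ij}g_l\rangle\le\sum_j\|g_j\|^2+\sum_{j,l}\|\partial_{il}g_j\|^2.$$
Multiply by $k_i^2$, sum over $i$, and use $\sum_{i,l}\|\partial_{il}g_j\|^2\le m\|g_j\|^2$. This proves the first bound. The second follows by exchanging the indices.

**Step 3: an operator bound for the variance.** Choose rank-$r$ orthogonal projections $\Pi_1,\Pi_2$ with $\Theta^\star=\Pi_1\Theta^\star\Pi_2$. Put
$$\beta_i=(d_i/p)^{1/4},\quad S_i=\Pi_i+\beta_i(I-\Pi_i),\quad S=\operatorname{diag}(S_1,S_2),\quad\Pi=\operatorname{diag}(\Pi_1,\Pi_2).$$
Then $\|S\|=\tau/\sqrt p$, and $S$ is the identity on a block of dimension $p$. On $\mathbb C^{d_1+d_2}\otimes\mathcal F_m$,
$$S^{-1}\mathcal L(\Theta^\star+t\Gamma^{1/2}\Xi)S=\mathcal H+t\mathcal V,\qquad\mathcal H=\mathcal L(\Theta^\star),\quad\mathcal V=S^{-1}\mathcal L(\Gamma^{1/2}\Xi)S.$$
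The operator $\mathcal H$ is self-adjoint, and $\mathcal H=\mathcal H\Pi$.

The off-diagonal blocks of $F'(\mathcal L(A))$ are $\tau\nabla\Phi(A)$ and its transpose. So the $p$ columns indexed by the block of dimension $p$ contain every partial derivative once. Let $u_1,\dots,u_p$ be the corresponding coordinate vectors, tensored with the constant polynomial $1$.

Substituting $\Xi$ for $\xi$ in a power series and applying the result to $1$ gives its Taylor polynomial of degree $m$. The chain rule, (14) and $\|\Gamma\|\le\kappa$ therefore give
$$\sum_{\ell=1}^{m+1}t^{2\ell-2}\|\Phi_\ell\|^2\le\frac\kappa{\tau^2}\sum_{i=1}^p\|SF'(\mathcal H+t\mathcal V)u_i\|^2\le\frac\kappa p\sum_{i=1}^p\|F'(\mathcal H+t\mathcal V)u_i\|^2.\tag{16}$$

**Step 4: the resolvent.** Define
$$\mathcal W=\begin{pmatrix}0&\Gamma^{1/2}\Xi/\sqrt{d_1}\\\Xi^\top\Gamma^{1/2}/\sqrt{d_2}&0\end{pmatrix},\qquad J=\operatorname{diag}(S_1/\beta_1,\ S_2/\beta_2).$$
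Direct multiplication shows that
$$\mathcal V_0:=(I-\Pi)\mathcal V=(I-\Pi)\mathcal WJ,\qquad\|J\|\le1,\qquad J(I-\Pi)=I-\Pi.$$
By (15), both $\|\Pi\mathcal V\|$ and $\|\Pi\mathcal W\|$ are at most $\epsilon:=\sqrt{\kappa(r+m)/p}$.

Let $G=\operatorname{diag}(\Gamma^{1/2},I)$, which has condition number at most $\kappa$. The off-diagonal blocks of $G\mathcal WG^{-1}$ are $\Gamma\Xi/\sqrt{d_1}$ and $\Xi^\top/\sqrt{d_2}$. Since $\operatorname{tr}\Gamma^2=d_1$, (15) gives $\|G\mathcal WG^{-1}\|\le\sqrt{1+\kappa^2m/p}$. Using $\mathcal V_0^k=\{(I-\Pi)\mathcal W\}^kJ$ for $k\ge1$, we obtain
$$\|\mathcal V\|\le C\sqrt{1+m/p},\qquad\|\mathcal V_0^k\|\le\kappa\Big(\sqrt{1+\kappa^2m/p}+\kappa\epsilon\Big)^k.\tag{17}$$

Now take $m=m_0:=\lceil\sqrt p\rceil$. Then $\epsilon\to0$, and eventually $\|\mathcal V_0^k\|\le\kappa(1+\eta/2)^k$. Because $\mathcal H\mathcal V_0=0$,
$$(z-\mathcal H-\mathcal V_0)^{-1}=z(z-\mathcal V_0)^{-1}(z-\mathcal H)^{-1}.$$
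When $|z|\ge1+\eta$ and $|\operatorname{Im}z|\ge\eta$, the right side has norm at most $C_{\eta,\kappa}$. The remaining term $\Pi\mathcal V$ has norm $o(1)$. A Neumann series therefore gives
$$\|(z-\mathcal H-\mathcal V)^{-1}\|\le C_{\eta,\kappa}\quad\text{outside the interior of }\mathcal D_\eta.\tag{18}$$
This bound does not involve $\|\Theta^\star\|$.

**Step 5: functional calculus.** Let $\mathcal D$ be either $\mathcal D_\eta$ or a horizontal strip about $\mathbb R$ of half-width at least one. Suppose that the spectrum of $\mathcal H+t\mathcal V$ lies in its interior. Suppose also that
$$W(z)=t\mathcal V+t^2\mathcal V(z-\mathcal H-t\mathcal V)^{-1}\mathcal V$$
has norm at most $M$ on $\partial\mathcal D$. With $R(z)=(z-\mathcal H)^{-1}$, the resolvent identity gives
$$F'(\mathcal H+t\mathcal V)-F'(\mathcal H)=\frac1{2\pi i}\int_{\partial\mathcal D}F'(z)R(z)W(z)R(z)\,dz.$$
The unbounded contour is admissible because the space is finite-dimensional and the integrand is $O(|z|^{-2})$ in $\mathcal D$.

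We have $\int_{\partial\mathcal D}|z-\lambda|^{-2}|dz|\le C_\eta$ uniformly in real $\lambda$. By the spectral theorem, $\int\|R(z)u\|^2|dz|\le C_\eta$ for every unit vector $u$, and the same holds for $R(z)^*$. Testing against unit vectors and applying Cauchy–Schwarz gives
$$\|F'(\mathcal H+t\mathcal V)u\|^2\le2\|F'(\mathcal H)u\|^2+C_\eta M^2\int_{\partial\mathcal D}|F'(z)|^2\|R(z)u\|^2|dz|.$$
Restoring the index $x$ and integrating over it, we obtain
$$\int\|F_x'(\mathcal H+t\mathcal V)u\|^2\,\nu(dx)\le C_\eta(1+M^2)\sup_{z\in\mathcal D}\|F'(z)\|_\nu^2.\tag{19}$$

**Step 6: summation over degrees.** First take $m=m_0$, $t=1$ and $\mathcal D=\mathcal D_\eta$. By (16)–(19), the degrees $\ell\le m_0+1$ contribute at most $C_{\eta,\kappa}\sup_{\mathcal D_\eta}\|F'\|_\nu^2$ to the integrated variance.

For each $m>m_0$, take $t=2$. By (17), $\|2\mathcal V\|\le b_m:=C(1+m/p)$, where $C\ge1$. Let $\mathcal D$ be the strip of half-width $2b_m$. Outside its interior the resolvent has norm at most $1/b_m$, so $M\le2b_m$. Keeping only $\ell=m+1$ in (16), and using (9) and (19),
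$$\int\|\Phi_{x,m+1}\|^2\,\nu(dx)\le C\,4^{-m}b_m^2\exp\{2C_0(\log p)^2(1+2b_m)\}\le2^{-m}.$$
The last inequality holds for large $p$, uniformly in $m>\sqrt p$. These terms sum to at most one, which proves the proposition. $\square$
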